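# Interpretability and Performance Cannot Always Be Balanced: The Exact Frontier for Linear Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear policy is attractive because one weight vector both makes the decisions and explains them. We ask whether this vector can be optimal for both purposes. For batch reinforcement learning with linear optimal Q-functions, under regularity, effective dimension and margin conditions, we determine the smallest weight error compatible with each level of regret. The result covers all learning algorithms and is exact up to logarithmic factors. Below an explicit threshold in the margin exponent and the population shift, one linear policy is minimax optimal for both goals. Above it, no linear policy is, although each goal can be met separately. In part of this region, every regret-optimal learner has instances on which its weights are asymptotically orthogonal to the true ones. A spectral estimator followed by a small correction attains the whole frontier.

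## 1. Introduction

Managers who deploy a learned policy want it to act well, and they want to learn from it which features drive outcomes. Linear Q-learning appears to offer both. If the optimal Q-function is linear, its weights describe the environment, and the policy that is greedy for those weights is optimal.

Yi, Lin, Fan and Wang (2025) develop this idea with spectral regularization. They bound the weight error and the regret of a single estimator, and propose it as a way to balance interpretability and performance. Upper bounds for one method cannot tell whether the two goals really conflict, or what the best balance is.

We answer both questions. The goals can conflict even when the linear model is exactly correct. Accurate estimation requires shrinking weakly identified directions. Shrinkage biases the decisions at states aligned with those directions, and such states may be absent from the log. To protect them, a learner must leave noise in its weights.

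Our contributions are as follows.

- **Theoretically**, we determine the Pareto frontier between regret and weight error (Theorems 1 and 2) and the exact condition under which it reduces to one point (Corollary 1). The lower bound also covers black-box policies accompanied by a linear explanation that usually agrees with them.
- **Methodologically**, we attain every point of the frontier by correcting a spectral estimate only where it disagrees with a less regularized one.
- **Managerially**, we show that enough trajectories without recorded rewards remove the conflict, although they improve neither minimax rate taken separately.

Section 2 gives the setting and related work, Section 3 the algorithm, and Section 4 the theorems. Section 5 concludes. The appendices contain the proofs.

## 2. Problem setting and related work

### 2.1. Formulation: batch Q-learning with reported weights

Consider a $T$-stage decision process with states $S_t$, finitely many actions and rewards $R_t$. A state may contain the whole history. The features $x_t(z,a)\in\mathbb R^d$ of a state $z$ and an action $a$ are known. Write $Q_t^*$ and $V_t^*$ for the optimal value functions and $\Delta_t(z,a)=V_t^*(z)-Q_t^*(z,a)$ for the gap. We assume $Q_t^*=\langle x_t,\theta_t^*\rangle$.

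The log contains $m$ independent trajectories with law $P$. Rewards are recorded for the first $n\le m$ of them. Let $\Sigma_t=E_P[x_tx_t^\top]$. The policy is deployed from an initial law $\rho$ whose density with respect to the logged initial law is at most $K$. We write $P_\rho$ for the law of the logging policy started from $\rho$. The setting of Yi et al. has $m=n$ and $K=1$.

A possibly randomized learner returns a policy $\hat\pi$ and weights $\hat\theta_1,\dots,\hat\theta_T$. Let $\pi_\theta$ be the greedy rule for $\theta$, with ties broken by a fixed order of the actions. The learner is *transparent* if $\hat\pi_t=\pi_{\hat\theta_t}$ for every $t$.

### 2.2. Intrinsic phenomenon: three requirements on an explained policy

Let $\mathbb E$ average over the data and the learner's randomness, and put $\|v\|_A^2=v^\top Av$. Performance is measured by the regret, also called the generalization error:
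$$\mathrm{Reg}=\mathbb E\,E_\rho[V_1^*(S_1)-V_1^{\hat\pi}(S_1)].$$
Accuracy of the explanation is measured by
$$\mathrm{Err}=\max_t\mathbb E\|\hat\theta_t-\theta_t^*\|,\qquad \mathrm{Err}_\Sigma=\max_t\mathbb E\|\hat\theta_t-\theta_t^*\|_{\Sigma_t}.$$
The first corresponds to the parameter gap of Yi et al. The second does not depend on the units of the features. Disagreement between the explanation and the policy is measured by
$$\mathrm{Dis}=\max_t\mathbb E\,P_\rho\big(\hat\pi_t(S_t)\ne\pi_{\hat\theta_t}(S_t)\big).$$
The true weights make all these quantities zero. Any conflict among them is therefore statistical.

### 2.3. Related work

**2.3.1. Spectral methods and fast regret rates.** Optimal estimation rates under our regularity and effective dimension conditions are due to Caponnetto and De Vito (2007) and Blanchard and Mücke (2018). Murphy (2005) relates regret to regression error. Margin conditions give faster rates (Audibert and Tsybakov 2007, Qian and Murphy 2011, Hu et al. 2021). Lai et al. (2024) prove optimality of Sobolev kernel classifiers. These works do not determine which pairs of errors one estimator can achieve.

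**2.3.2. The price of interpretability.** Rudin (2019) argues that interpretable models often cost no accuracy. Bertsimas et al. (2019) and Dziugaite et al. (2020) study the cost of restricting the model class, which here already contains the truth. Chen et al. (2020) distinguish explanations of a model from explanations of the data. That good decisions need not come from good estimates is discussed by Fernández-Loría and Provost (2022), and shown for interpolating classifiers by Muthukumar et al. (2021). We show that optimal decisions can *require* poor estimates. The frontier of Simchi-Levi and Wang (2023) arises from exploration, whereas our data are fixed in advance.

**2.3.3. Bias–variance lower bounds.** The closest precedent is Bickel and Ritov (2003). They show that a rate-optimal function estimator cannot be efficient uniformly over a very large family of functionals. Low (1995) and Derumigny and Schmidt-Hieber (2023) quantify the variance forced by small bias. Our lower bound rests on the same tension. Regret, however, averages over a population that the learner samples, and this produces the threshold and the shape of our frontier.

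## 3. Methodology

### 3.1. Road-map: three levels of regularization

Let $r>0$, $s\in[0,1]$ and $\alpha\ge0$ be the regularity, effective dimension and margin exponents defined in Section 4. We parametrize regret as $\varepsilon^{1+\alpha}$ and set $p=p(\varepsilon)=\varepsilon^\alpha/K$. An error in the Q-function is harmless at this level if it is at most $\varepsilon$ pointwise, or at most $\sqrt p\,\varepsilon$ in $L_2(P)$.

A spectral estimator with parameter $\lambda$ has bias of order $\lambda^r$ pointwise and $\lambda^{r+1/2}$ in $L_2(P)$. Its noise has order $(n\lambda)^{-1/2}$ at a fixed point and $(n\lambda^s)^{-1/2}$ in $L_2(P)$. The largest parameter with harmless bias is therefore
$$\lambda(\varepsilon)=\max\{\varepsilon^{1/r},(p\varepsilon^2)^{1/(2r+1)}\}.$$
Its noise is also harmless when $\varepsilon\ge\varepsilon_n$, where $\varepsilon_n$ is the unique solution in $(0,1]$ of
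$$n\varepsilon^2=\min\{\lambda(\varepsilon)^{-1},\ \lambda(\varepsilon)^{-s}/p(\varepsilon)\}.\tag{1}$$
Explicitly,
$$\varepsilon_n=\min\Big\{\big(Kn^{-\frac{2r+1}{2r+s+1}}\big)^{\frac1{2+\alpha}},\ \big(Kn^{-(2r+1)}\big)^{\frac1{4r+4+\alpha}},\ n^{-\frac r{2r+1}}\Big\}.$$

Put $p_n=p(\varepsilon_n)$. Decisions call for $\lambda_n=\lambda(\varepsilon_n)$, while estimation calls for $\lambda_*=n^{-1/(2r+s+1)}$. The frontier is governed by a third parameter,
$$\boxed{\ \bar\lambda=\bar\lambda(\varepsilon)=\min\Big\{\lambda_*,\ \big(\varepsilon^2+m\varepsilon^{2+\alpha}/K\big)^{1/(2r)}\Big\}.\ }\tag{2}$$
A bias vector with squared norm $\varepsilon^2$ can be ignored. One with squared norm $mp\varepsilon^2$ can be corrected, as far as decisions are concerned, using $m$ logged states. Theorem 2 shows that no learner can do better.

### 3.2. Algorithm design: corrected spectral Q-learning

Take a filter with qualification at least $r+1/2$, meaning that for $\sigma\in[0,1]$,
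$$|g_\lambda(\sigma)|(\sigma+\lambda)\le C_g,\qquad |1-\sigma g_\lambda(\sigma)|(\sigma+\lambda)^{r+1/2}\le C_g\lambda^{r+1/2}.\tag{3}$$
Spectral cut-off and gradient descent qualify for every $r$, and ridge regression for $r\le1/2$.

From the rewarded trajectories, form $2^T-1$ folds of size $n_0=\lfloor2^{-T}n\rfloor$. Reserve the other $m_0\ge2^{-T}m$ trajectories for the correction. The following routine separates action selection from evaluation, as in double Q-learning (van Hasselt 2010).

**Routine $\mathrm{Fit}(t,\lambda)$.**

1. If $t=T$, set $\hat V=0$. Otherwise obtain $\theta',\theta''$ from two calls of $\mathrm{Fit}(t+1,\lambda)$ on disjoint folds. Let $\hat V(z)$ be $\langle x_{t+1}(z,\pi_{\theta'}(z)),\theta''\rangle$ clipped to $[-2,2]$.
2. On a further fold, with empirical mean $\hat E$ and $\hat\Sigma=\hat E[x_tx_t^\top]$, return $g_\lambda(\hat\Sigma)\hat E[x_t(R_t+\hat V(S_{t+1}))]$.

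Put $L=\log(edKn)$ and $\Omega=CL^C$ for a sufficiently large constant $C$. Let $\tau=\Omega\varepsilon$ and $\mathrm{soft}(y)=\mathrm{sign}(y)(|y|-\tau)_+$.

**Algorithm 1.** Given $\varepsilon\in[\varepsilon_n,1]$, do the following for each $t$.

1. Compute $\tilde\theta=\mathrm{Fit}(t,\lambda_n)$ and $\bar\theta=\mathrm{Fit}(t,\bar\lambda)$. These two calls may share folds.
2. With $\hat\Sigma$ from the last step of the second call, let $\Pi$ be Euclidean projection onto
$$\mathcal C=\{\theta:\|\theta-\bar\theta\|_{\hat\Sigma+\bar\lambda I}\le\Omega\bar\lambda^{r+1/2}\}.$$
3. Start at $\theta^{(1)}=\bar\theta$. For the reserved stage-$t$ features $x_1,\dots,x_{m_0}$, set
$$\theta^{(i+1)}=\Pi\big(\theta^{(i)}-\tfrac12\,\mathrm{soft}(\langle x_i,\theta^{(i)}-\tilde\theta\rangle)\,x_i\big).$$
4. Return $\hat\theta_t=m_0^{-1}\sum_{i=1}^{m_0}\theta^{(i)}$ and $\hat\pi_t=\pi_{\hat\theta_t}$.

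If $n$ is below a sufficiently large fixed polynomial in $L$, the algorithm returns zero weights instead.

## 4. Theoretical behavior

Fix $T\ge1$, $\mu\ge2$, and a constant $C_0$ that is sufficiently large in terms of $r$ and $\alpha$. The following conditions hold for every $t$.

**Assumption 1.** $\|x_t\|\le1$ and $|R_t|\le1$.

**Assumption 2.** $\theta_t^*=\Sigma_t^rh_t$ with $\|h_t\|\le1$.

**Assumption 3.** $\mathrm{Tr}\big(\Sigma_t(\Sigma_t+\lambda I)^{-1}\big)\le C_0\lambda^{-s}$ for $0<\lambda\le1$.

**Assumption 4.** At every state, the logging policy chooses each action with probability at least $1/\mu$.

**Assumption 5.** $P_\rho\big(0<\Delta_t(S_t,a)\le y\text{ for some }a\big)\le C_0y^\alpha$ for all $y>0$.

For $K=1$, these are the conditions of Yi et al., including their margin condition, normalized and specialized to independent trajectories. Assumption 5 is vacuous when $\alpha=0$. Under population shift we add a linear MDP condition, which is vacuous when $T=1$.

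**Assumption 6 (imposed only if $K>1$).** For $t<T$ and every bounded $f$, there is $h$ with $\|h\|\le C_0\|f\|_\infty$ such that $E[f(S_{t+1})\mid S_t,A_t]=\langle x_t,\Sigma_t^rh\rangle$.

The symbol $\lesssim$ hides a factor $CL^C$. Constants depend only on $r,s,\alpha,T,\mu,C_0,C_g$. Suprema range over all instances satisfying the assumptions.

**Theorem 1 (attainability).** *For every $\varepsilon\in[\varepsilon_n,1]$, Algorithm 1 is transparent and satisfies*
$$\mathrm{Reg}\lesssim\varepsilon^{1+\alpha},\qquad \mathrm{Err}\lesssim(n\bar\lambda^{1+s})^{-1/2},\qquad \mathrm{Err}_\Sigma\lesssim(n\bar\lambda^{s})^{-1/2}.$$

Projecting the weights onto the unit ball preserves the policy, does not increase $\mathrm{Err}$, and caps it at 2. The next theorem therefore matches Theorem 1.

**Theorem 2 (impossibility).** *There is $c>0$ such that every learner, transparent or not, satisfies the following.*

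*(a) $\sup\mathrm{Reg}\ge c\,\varepsilon_n^{1+\alpha}$ and $\sup\mathrm{Err}\ge c\,n^{-r/(2r+s+1)}$.*

*(b) If $\varepsilon\in[\varepsilon_n,1]$, $\sup\mathrm{Reg}\le c\,\varepsilon^{1+\alpha}$ and $\sup\mathrm{Dis}\le c\,\varepsilon^\alpha$, then*
$$\sup\mathrm{Err}\ge c\min\{1,(n\bar\lambda^{1+s})^{-1/2}\},\qquad \sup\mathrm{Err}_\Sigma\ge c\,(n\bar\lambda^s)^{-1/2}.$$
*Instances with two actions and $d\le n+2$ suffice.*

Part (a) is a standard hypercube bound that locates the ends of the frontier. Part (b) is the trade-off. Call a learner *regret-optimal* if $\mathrm{Reg}\lesssim\varepsilon_n^{1+\alpha}$ on all instances, and *weight-optimal* if $\mathrm{Err}\lesssim n^{-r/(2r+s+1)}$ on all instances.

**Corollary 1 (threshold).** *Let $m=n\to\infty$ and $K=n^\nu$ with $\nu\ge0$ fixed. Put $\chi=\nu+(r\alpha-1)/(2r+1)$.*

*(i) A transparent learner that is both regret-optimal and weight-optimal exists if and only if $s=0$ or $\chi\le2r/(2r+s+1)$. For $K=1$ and $s>0$, this condition is*
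$$\alpha\le\frac1r+\frac{4r+2}{2r+s+1}.$$

*(ii) Suppose $s>2r$ and $\chi>2r/(1+s)$. For every regret-optimal transparent learner, there is a sequence of instances on which the angle between $\hat\theta_1$ and $\theta_1^*$ tends to $\pi/2$ in probability.*

In case (ii), the true weights can still be estimated at a polynomial rate. It is the demand for optimal decisions that destroys the explanation.

For a numerical example, take $r=s=1$, $\alpha=3$, $K=1$ and $m=n$. Up to logarithms, the frontier is $\mathrm{Err}\cdot\mathrm{Reg}^{5/8}=1/n$ between the last two rows below.

| | Regret | Weight error |
|---|---|---|
| Bounds of Yi et al. | $n^{-3/5}$ | $n^{-1/4}$ |
| Best regret with optimal weights | $n^{-6/5}$ | $n^{-1/4}$ |
| Best weights with optimal regret | $n^{-4/3}$ | $n^{-1/6}$ |

**Remark 1 (no margin condition).** If $\alpha=0$, $K\ge m$ and $s>0$, the nonconstant part of the frontier is $\mathrm{Err}\cdot\mathrm{Reg}^{(1+s)/(2r)}=n^{-1/2}$. The proof shows that the correction can then be skipped. In this regime the regularization path of $\mathrm{Fit}$ is itself Pareto optimal among all transparent learners.

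**Remark 2 (post hoc explanations).** Any two of optimal regret, optimal weights and agreement can be achieved together. One runs Algorithm 1 with $\varepsilon=\varepsilon_n$, runs it with $\varepsilon=1$, or deploys the first output while reporting the second. Above the threshold, all three cannot hold. For $\alpha=0$, Theorem 2(b) applies even if a small constant rate of disagreement is allowed.

**Remark 3 (data without rewards).** Neither rate in Theorem 2(a) depends on $m$. By (2), however, the two become compatible once $m\varepsilon_n^{2+\alpha}\ge K\lambda_*^{2r}$.

## 5. Conclusion and future work

Even in a correctly specified linear model, using one weight vector both to act and to explain can have a polynomial statistical cost. Formula (2) determines this cost and identifies its source: states that matter for regret but are missing from the log.

Our upper bound assumes independent trajectories and known exponents, and treats the horizon as a constant. Adaptive tuning, growing horizons, coordinatewise measures of weight error, and population shift without Assumption 6 remain open here.

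## Appendix A. Theoretical challenges

**Challenge 1: Forcing variance through signs.** Regret constrains only comparisons between actions. We use an anchor coordinate to fix the scale, and rare states that test for shrinkage along the true weights. These states would reveal the weights if observed. We therefore spread them over many blocks, most of which are never seen, borrowing a device from PAC lower bounds (Ehrenfeucht et al. 1989).

**Challenge 2: Propagating undersmoothed errors.** The noise of an undersmoothed estimate is too large in $L_2(P)$ to be treated as bias at the preceding stage. We track it direction by direction instead.

## Appendix B. Proofs

### B.1. Key lemmas

Write $Z\prec y$ if $(\mathbb E|Z|^q)^{1/q}\lesssim y$ for $q=cL$ and every fixed $c\ge2$, with constants that may depend on $c$. This relation is preserved by sums, products and fixed powers. Put $\Lambda=\Sigma_t+\lambda I$ and $\Lambda'=\Sigma_{t+1}+\lambda I$. Assumptions 1 and 2 give $|Q_t^*|\le1$.

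We use the Orlicz norm
$$\|f\|_\sharp=\inf\{y>0:E_P(|f|-y)_+^2\le p_ny^2\},$$
and abbreviate $\|\langle x_t,v\rangle\|_\sharp$ to $\|v\|_\sharp$. Conditional expectation contracts this norm, by Jensen's inequality. Since $(y-1)_+^2\le y^q$ for $y\ge0$ and $q\ge2$,
$$\|f\|_\sharp\le p_n^{-1/q}\|f\|_{L_q(P)},\qquad 2\le q\le\infty.\tag{4}$$
By Assumption 4, replacing $f$ with $\max_a|f(\cdot,a)|$ increases its $\sharp$ and $L_2(P)$ norms by a factor of at most $\sqrt\mu$.

**Lemma 1.** *We have $\varepsilon_n\ge n^{-1/2}$ and $1\le n\lambda_n^{2r+1}\le\lambda_n^{-s}$. For $\varepsilon\in[\varepsilon_n,1]$ we have $\lambda_n\le\bar\lambda\le\lambda_*$. If $\bar\lambda<\lambda_*$, then $n\bar\lambda\varepsilon^2\ge1$.*

*Proof.* The right side of (1) is at least 1, which gives the first claim.

Suppose $\varepsilon_n^{1/r}\ge p_n$. Then $\lambda_n=\varepsilon_n^{1/r}$, and (1) gives $n\lambda_n^{2r+1}=n\lambda_n\varepsilon_n^2=1$. The other claims follow from $\bar\lambda\ge\min\{\lambda_*,\varepsilon^{1/r}\}\ge\lambda_n$.

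Otherwise $\lambda_n^{2r+1}=p_n\varepsilon_n^2$ and $\lambda_n<p_n$. Now (1) gives
$$n\lambda_n^{2r+1}=np_n\varepsilon_n^2=\min\{p_n/\lambda_n,\lambda_n^{-s}\}\ge1.$$
Hence $mp\varepsilon^2\ge1$ and $\bar\lambda=\lambda_*\ge\lambda_n$. ∎

**Lemma 2 (comparison inequality).** *Let $e=\langle x_t,\theta-\theta_t^*\rangle$ and $\Delta=\Delta_t(S_t,\pi_\theta(S_t))$. For $y>0$ and $j\in\{1,2\}$,*
$$E_{P_\rho}\Delta^j\le C_0(4y)^{j+\alpha}+16K\mu(4y)^{j-2}E_P(|e|-y)_+^2.$$

*Proof.* Put $F=\max_a(|e(S_t,a)|-y)_+$. Greediness gives $\Delta\le2y+2F$. The event $\Delta\le4y$ contributes at most the first term, by Assumption 5. On its complement $\Delta\le4F$, so $\Delta^j\le16(4y)^{j-2}F^2$. Finally, $E_{P_\rho}F^2\le K\mu E_P(|e|-y)_+^2$. ∎

By Lemma 1, zero weights satisfy Theorem 1 when $n$ is below a fixed polynomial in $L$. Through Section B.3 we assume that $n$ exceeds a sufficiently large one.

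**Lemma 3.** *Let $\lambda\in[\lambda_n,\lambda_*]$. On one fold put $G=g_\lambda(\hat\Sigma)$, $\hat\Lambda=\hat\Sigma+\lambda I$ and*
$$\hat\Gamma=\hat E\sum_ax_{t+1}(S_{t+1},a)x_{t+1}(S_{t+1},a)^\top.$$
*There are events $\mathcal E\subset\mathcal E_0$ with $\mathbb P(\mathcal E^c)\le e^{-L^3}$, where $\mathcal E_0$ depends only on the stage-$t$ state–action pairs, with the following properties. On $\mathcal E$, $\hat\Gamma\preceq2\mu\Lambda'$ if $t<T$. On $\mathcal E_0$, $\Lambda/2\preceq\hat\Lambda\preceq2\Lambda$ and*
$$\|\hat\Sigma^{1/2}G\Lambda^{1/2}\|\le C,\qquad \|\hat\Sigma^{1/2}G\Lambda^{1/2}\|_F^2\le C\lambda^{-s},\qquad \|\Lambda^{1/2}(I-G\hat\Sigma)\Sigma_t^r\|\le C\lambda^{r+1/2}.\tag{5}$$

*Proof.* We use the matrix Chernoff inequality (Tropp 2012). Consider $N$ i.i.d. positive semidefinite $d\times d$ matrices with norm at most $R$ and mean at most $I$. Their average is at most $2I$ except with probability $de^{-N/(3R)}$. If the mean equals $I$, the average is at least $I/2$ except with probability $de^{-N/(8R)}$.

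After whitening, this gives the stated orderings and, in its scalar form, $\mathrm{Tr}(\hat\Sigma\Lambda^{-1})\le2C_0\lambda^{-s}$. The failure probability is at most $Cde^{-cn\lambda}$. For $r>1/2$ we also require $\|\hat\Sigma-\Sigma_t\|_F\le\lambda^{\max(r,1)}$. By Hoeffding's inequality in Hilbert space (Pinelis 1994), this fails with probability at most $2\exp(-n_0\lambda^{2\max(r,1)}/8)$. Since $\lambda\ge n^{-1/(2r+1)}$, each exponent grows as a positive power of $n$. This proves the probability bound.

The first two bounds in (5) follow from (3), the orderings and the trace bound. For the third, (3) gives
$$\|\hat\Lambda^{1/2}(I-G\hat\Sigma)\hat\Lambda^u\|\le C_g\lambda^{u+1/2},\qquad 0\le u\le r.$$
For $r\le1$ it remains to bound $\|\hat\Lambda^{-r}\Lambda^r\|$. Use the Cordes inequality $\|A^uB^u\|\le\|AB\|^u$, valid for positive matrices and $u\in[0,1]$. Apply it to $\|\hat\Lambda^{-1/2}\Lambda^{1/2}\|\le\sqrt2$ if $r\le1/2$, and to $\|\hat\Lambda^{-1}\Lambda\|\le2$ otherwise. For $r>1$, write $\Sigma_t^r=\hat\Sigma^r+(\Sigma_t^r-\hat\Sigma^r)$ and use $\|\Sigma_t^r-\hat\Sigma^r\|_F\le r\|\Sigma_t-\hat\Sigma\|_F\le r\lambda^r$. ∎

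### B.2. Proof of the parameter estimation error

**Proposition 1.** *For $\lambda\in[\lambda_n,\lambda_*]$, we can write $\mathrm{Fit}(t,\lambda)=\theta_t^*+\xi+b$ with*
$$\|\xi\|_\sharp\prec\varepsilon_n,\qquad \|\xi\|_\Lambda\prec(n\lambda^s)^{-1/2},\qquad \|b\|_\Lambda\prec\lambda^{r+1/2}.\tag{6}$$

*Proof.* Call a random vector $\xi$ *diffuse* if $\|\xi\|_\Lambda\prec(n\lambda^s)^{-1/2}$ and, uniformly over deterministic $v$,
$$\langle v,\xi\rangle\prec n^{-1/2}\|v\|_{\Lambda^{-1}}.$$
Note that $\log(1/p_n)\le CL$. Apply (4) with $q\ge\log(1/p_n)$ and Fubini's theorem, and then with $q=2$. Together with (1), this shows that a diffuse vector satisfies
$$\|\xi\|_\sharp\prec\min\{(n\lambda)^{-1/2},(np_n\lambda^s)^{-1/2}\}\le\varepsilon_n.$$

*Step 1: Regression noise is diffuse.* Suppose that, given the state–action pairs of the fold, the variables $\zeta_i$ are independent, centered and bounded by a constant. Put $c_i=\langle x_i,Gv\rangle$, so that $\hat Ec^2=\|\hat\Sigma^{1/2}Gv\|^2$. By Hoeffding's inequality, $\langle v,G\hat E[x\zeta]\rangle=\hat E[c\zeta]$ has conditional $L^q$ norm
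$$\lesssim n^{-1/2}\|\hat\Sigma^{1/2}Gv\|.\tag{7}$$
On $\mathcal E_0$, the first bound in (5) gives the directional condition. For the norm condition, let $v$ run over the columns of $\Lambda^{1/2}$, sum the squares by Minkowski's inequality, and use the second bound in (5). Thus $1_{\mathcal E}G\hat E[x\zeta]$ is diffuse.

The output of $\mathrm{Fit}$ always has norm at most $3C_g/\lambda\le Cn$. Also, $1_{\mathcal E^c}\prec n^{-k}$ for every fixed $k$. All errors on $\mathcal E^c$ can therefore be absorbed into $b$. With the third bound in (5), this proves the case $t=T$, with $\xi$ diffuse.

For $t<T$ we use backward induction. Let $(\xi',b')$ and $(\xi'',b'')$ be the decompositions from the two recursive calls.

*Step 2: The case $K=1$.* We include diffuseness of $\xi$ in the induction hypothesis. Let $x_i'$ and $\Delta_i$ be the feature and the gap of the action selected by $\pi_{\theta'}$ at the next state $S_i'$. Write
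$$R_i+\hat V(S_i')=\langle x_i,\theta_t^*\rangle+\zeta_i+\langle x_i',\xi''\rangle+f_i,\qquad \zeta_i=R_i+V_{t+1}^*(S_i')-\langle x_i,\theta_t^*\rangle,$$
and set
$$\xi=1_{\mathcal E}\,G\hat E\big[x(\zeta+\langle x',\xi''\rangle)\big].$$

Step 1 handles $\zeta$. For the other term, condition on the present fold and on $\theta'$, which are jointly independent of $\xi''$. Its inner product with $v$ is $\langle\hat E[cx'],\xi''\rangle$. On $\mathcal E$, the Cauchy–Schwarz inequality gives $\|\hat E[cx']\|_{\Lambda'^{-1}}^2\le2\mu\hat Ec^2$. Since $\xi''$ is diffuse, (7) holds again. Hence $\xi$ is diffuse.

On $\mathcal E$ we have $b=-(I-G\hat\Sigma)\theta_t^*+G\hat E[xf]$. By (5), it suffices to prove $\hat Ef^2\prec\lambda^{2r+1}$. Before clipping,
$$\hat V(S_i')=V_{t+1}^*(S_i')-\Delta_i+\langle x_i',\xi''+b''\rangle.$$
Since $|Q^*_{t+1}|\le1$, clipping changes this by at most $(|\langle x_i',\xi''+b''\rangle|-1)_+$. With $k=(2r+1)/(2r)$, we obtain
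$$|f_i|\le\Delta_i+2|\langle x_i',b''\rangle|+|\langle x_i',\xi''\rangle|^k.$$
We bound the three terms in reverse order.

- The last is $\prec(n\lambda)^{-k/2}\le n^{-1/2}\le\lambda^{r+1/2}$.
- On $\mathcal E$, $\hat E\langle x',b''\rangle^2\le2\mu\|b''\|_{\Lambda'}^2\prec\lambda^{2r+1}$.
- Lemma 2 with $y=\|\xi'\|_\sharp+\varepsilon_n$ gives $E_P\Delta^2\prec\varepsilon_n^{2+\alpha}+\lambda^{2r+1}$. Since $K=1$, we have $\varepsilon_n^{2+\alpha}=p_n\varepsilon_n^2\le\lambda^{2r+1}$. Given $\theta'$, the $\Delta_i^2$ are i.i.d. and bounded. By Bernstein's inequality, their average has conditional $L^q$ norm at most $C(E_P\Delta^2+q/n_0)$. Hence $\hat E\Delta^2\prec\lambda^{2r+1}$.

*Step 3: The case $K>1$.* We have $|\hat V-V_{t+1}^*|\le3$ and
$$|\hat V-V_{t+1}^*|\le2\max_a|\langle x_{t+1},\xi'+b'\rangle|+\max_a|\langle x_{t+1},\xi''+b''\rangle|.$$
Separating the $\xi$ and $b$ terms, we can write $\hat V-V_{t+1}^*=f_1+f_2$ with $|f_j|\le3$ and
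$$\|f_1\|_\sharp\prec\varepsilon_n,\qquad\|f_1\|_{L_2}\prec(n\lambda^s)^{-1/2},\qquad\|f_2\|_{L_2}\prec\lambda^{r+1/2}.$$
By Assumption 6, $E[f_j(S_{t+1})\mid S_t,A_t]=\langle x_t,w_j\rangle$, where $w_j=\Sigma_t^rh_j$ and $\|h_j\|\le3C_0$. Conditional expectation is a contraction, and $\lambda\sigma^{2r}\le\sigma^{2r+1}+\lambda^{2r+1}$. Therefore
$$\|w_1\|_\sharp\le\|f_1\|_\sharp,\qquad\|w_j\|_\Lambda^2\le2\|f_j\|_{L_2}^2+C\lambda^{2r+1}.$$

Given the recursive calls, the present regression is well specified, with parameter $\theta_t^*+w_1+w_2$ and bounded noise $\zeta$. Take $\xi=w_1+1_{\mathcal E}G\hat E[x\zeta]$. On $\mathcal E$,
$$b=w_2-(I-G\hat\Sigma)(\theta_t^*+w_1+w_2).$$
Step 1, the bounds (5), and $\lambda^{2r+1}\le(n\lambda^s)^{-1}$ now give (6). ∎

### B.3. Proof of Theorem 1

Fix $t$. By (4) and (6), the bias part of $\tilde\theta$ has $\sharp$ norm
$$\prec\min\{\lambda_n^r,p_n^{-1/2}\lambda_n^{r+1/2}\}\le\varepsilon_n.$$
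Thus $\|\tilde\theta-\theta_t^*\|_\sharp\prec\varepsilon_n$.

Write $\bar\theta=\theta_t^*+\xi+b$ as in Proposition 1 with $\lambda=\bar\lambda$, and put $\theta^\circ=\theta_t^*+\xi$. By Markov's inequality and the choice of $\Omega$, with probability at least $1-n^{-2-\alpha}$,
$$\Lambda/2\preceq\hat\Lambda\preceq2\Lambda,\qquad\theta^\circ\in\mathcal C,\qquad\|\xi\|_\sharp+\|\tilde\theta-\theta_t^*\|_\sharp\le\tau.\tag{8}$$
The complementary event is negligible, since gaps are bounded and $\|\hat\theta_t\|\le Cn+\Omega$. Condition on folds satisfying (8).

*Weights.* Since $\hat\theta_t$ and $\theta^\circ$ lie in $\mathcal C$,
$$\|\hat\theta_t-\theta_t^*\|_\Lambda\le3\Omega\bar\lambda^{r+1/2}+\|\xi\|_\Lambda.$$
As $\bar\lambda\le\lambda_*$, the right side has expectation $\lesssim(n\bar\lambda^s)^{-1/2}$. Both weight bounds follow from $\Lambda\succeq\Sigma_t$ and $\Lambda\succeq\bar\lambda I$.

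*Regret.* Let $e=\langle x_t,\hat\theta_t-\theta_t^*\rangle$. We claim that
$$\mathbb E\,E_P(|e|-4\tau)_+^2\le Cp\tau^2.\tag{9}$$
If $mp\le1$, every point of $\mathcal C$ is within Euclidean distance $2\Omega\bar\lambda^r\le3\tau$ of $\theta^\circ$. Then (9) follows from $\|\xi\|_\sharp\le\tau$.

If $mp>1$, we use the online gradient argument for smooth losses (Srebro et al. 2010). The loss $\psi_i(\theta)=\mathrm{soft}(\langle x_i,\theta-\tilde\theta\rangle)^2$ is convex, and $\|\nabla\psi_i\|^2\le4\psi_i$. Step 3 of the algorithm is a projected gradient step of size $1/4$, so
$$\|\theta^{(i+1)}-\theta^\circ\|^2\le\|\theta^{(i)}-\theta^\circ\|^2-\tfrac14\psi_i(\theta^{(i)})+\tfrac12\psi_i(\theta^\circ).$$
Let $\Psi$ be the population loss. By (8), $\Psi(\theta^\circ)\le p\tau^2$. Summing over $i$, and using the independence of the reserved data and Jensen's inequality, gives
$$\mathbb E\Psi(\hat\theta_t)\le2p\tau^2+4\Omega^2\bar\lambda^{2r}/m_0\le Cp\tau^2,$$
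because $\bar\lambda^{2r}\le2mp\varepsilon^2$. Together with $\|\tilde\theta-\theta_t^*\|_\sharp\le\tau$, this proves (9).

Regret is the sum of the expected gaps along the learned policy. Its stage-$t$ state law has density at most $\mu^{t-1}$ with respect to that under $P_\rho$. Lemma 2 with $y=4\tau$ gives
$$\mathrm{Reg}\le C(\tau^{1+\alpha}+Kp\tau+n^{-2-\alpha})\lesssim\varepsilon^{1+\alpha}.\qquad∎$$

### B.4. Proof of Theorem 2

**A common construction.** The actions are $a=\pm1$, logged uniformly. A first-stage state is a vector $\phi\in\mathbb R^{1+J}$ with $\|\phi\|^2\le1/2$. Denote the basis by $e_0,\dots,e_J$. The feature is $(1/2,a\phi)$, and the reward is $\pm1$ with mean $a\langle\phi,\vartheta\rangle$. Every later stage has one state, feature $(1/2,0)$ and reward zero. Thus $\theta_1^*=(0,\vartheta)$.

Given $\lambda\le1$, $J\le\lambda^{-s}$ and $B\le\lambda^r$, put $\kappa=8^{-r}/2$ and
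$$\vartheta=\kappa e_0+\frac{\kappa B}{2\sqrt J}\sum_{j=1}^J\omega_je_j,$$
where the $\omega_j$ are independent uniform signs. All expectations below include this prior.

*Ordinary states* are uniform on $\{\frac12(e_0\pm\sqrt{J\lambda}\,e_j):1\le j\le J\}$ and have gaps at least $\kappa/2$. *Rare states* have total probability $\eta p$ in the log and $\eta\varepsilon^\alpha$ under $\rho$, where $\eta\le1/12$. Each construction below gives them two properties:

- Their positive gaps are at least $\kappa\varepsilon/4$.
- Their contribution to $E_P[\phi\phi^\top]$ has no cross terms involving $e_0$, and has norm at most $\lambda/4$ on the span of $e_1,\dots,e_J$.

Then $\Sigma_1$ is block diagonal. The constant coordinate has eigenvalue $1/4$, the anchor $e_0$ has eigenvalue at least $1/8$, and the other $J$ eigenvalues lie in $[\lambda/8,\lambda/2]$. It follows that $\|\Sigma_1^{-r}\theta_1^*\|\le\frac32\kappa8^r\le1$. The effective dimension at $y\le1$ is at most $2+J(\lambda/y)^s\le3y^{-s}$. Assumptions 5 and 6 hold with constants $(4/\kappa)^\alpha$ and $2\cdot4^r$, and the density ratio is at most $K$. All these instances are therefore admissible.

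The *design* is the list of logged actions and of the indices used to specify the logged states. Its law does not depend on $\omega$, and we reveal it to the learner. Call $j\ge1$ *isolated* if no logged state depends on $\omega_j$ and every logged state with $\phi_j\ne0$ lies in the span of $e_0,e_j$. Let $\bar\omega_j$ be the posterior mean of $\omega_j$.

**Lemma 4.** *Given the data, the isolated signs are independent. Moreover,*
$$\mathbb E[\bar\omega_j^2\,1\{j\text{ isolated}\}]\le n\lambda B^2/(8J).$$

*Proof.* Given the design, the likelihood has a separate factor for each isolated sign. That factor involves rewards with means $u_i+\delta_i\omega_j$, where $|u_i|\le1/4$ and $\delta_i^2=\phi_{ij}^2\vartheta_j^2$. The Kullback–Leibler divergence of such a reward from the one with mean $u_i$ is at most $\delta_i^2/(1-u_i^2)$. Hence the conditional mutual information is at most $\frac{16}{15}\sum_i\delta_i^2$.

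By Pinsker's inequality, the conditional expectation of $\bar\omega_j^2$ is at most twice this quantity. Finally, $\mathbb E\sum_{i\le n}\phi_{ij}^2\le n\lambda/2$ and $\vartheta_j^2\le B^2/(16J)$. ∎

**Part (a).** For $\lambda\in\{\lambda_n,\lambda_*\}$, take $B=\lambda^r$ and $J=\lfloor n\lambda^{2r+1}\rfloor$. Lemma 1 gives $1\le J\le\lambda^{-s}$. In both constructions below every coordinate is isolated, so $\mathbb E\bar\omega_j^2\le1/4$. Any guess of $\omega_j$ is then wrong with probability at least $1/4$.

First take $\lambda=\lambda_*$ and no rare states. The expected fraction of weights with an incorrect sign is at least $1/4$. Therefore
$$\sup\mathrm{Err}\ge c\lambda_*^r,\qquad\sup\mathrm{Err}_\Sigma\ge c\lambda_*^{r+1/2}.\tag{10}$$

Next take $\lambda=\lambda_n$, $\varepsilon=\varepsilon_n$ and $\eta=1/12$. Let the rare states be uniform on $\{\frac12\varepsilon\lambda^{-r}\sqrt J\,e_j\}$. Their squared norms are at most $n\lambda\varepsilon^2/4\le1/4$, and their covariance contribution is at most $p\varepsilon^2\lambda^{-2r}/4\le\lambda/4$. At the $j$th rare state, the optimal action is $\omega_j$ and the gap is $\kappa\varepsilon/2$. The average regret is thus at least $\eta\kappa\varepsilon_n^{1+\alpha}/8$.

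**Part (b).** If $\bar\lambda=\lambda_*$, the claim is (10). Otherwise take $\lambda=\bar\lambda$. By (2) and Lemma 1,
$$\lambda^{2r}=\varepsilon^2(1+mp),\qquad n\lambda\varepsilon^2\ge1.$$
Put $H=(n\lambda^{1+s})^{-1/2}$ and $M=\lceil mp\rceil$. Then
$$M\le\lambda^{2r}/\varepsilon^2\le n\lambda^{2r+1}\le\lambda^{-s}.$$
Consequently $k=\lfloor\lambda^{-s}/M\rfloor\ge1$, and $J=Mk$ lies in $[\lambda^{-s}/2,\lambda^{-s}]$.

Divide the coordinates into blocks $I_1,\dots,I_M$ of size $k$, and set $v_\ell=k^{-1/2}\sum_{j\in I_\ell}\omega_je_j$. Take $B=\varepsilon\sqrt M\le\lambda^r$, so that
$$\vartheta=\kappa e_0+\tfrac12\kappa\varepsilon\sum_{\ell=1}^Mv_\ell.$$
The rare states are uniform on
$$\phi_{\ell,u}=\tfrac12(v_\ell+u\varepsilon e_0),\qquad 1\le\ell\le M,\quad u\in\{\pm\tfrac14,\pm\tfrac34\}.$$
They satisfy $\langle\phi_{\ell,u},\vartheta\rangle=\frac12\kappa\varepsilon(u+\frac12)$, so their gaps are at least $\kappa\varepsilon/4$. Symmetry in $u$ removes the cross terms. The remaining covariance contribution has norm $\eta p/(4M)\le1/(4m)\le\lambda/4$, as required.

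Let $w_0$ be the anchor coordinate of $\hat\theta_1$, and $w_\ell$ its restriction to $I_\ell$.

*Step 1: Good decisions require alignment.* Call block $\ell$ *solved* if $\pi_{\hat\theta_1}$ is optimal at both $\phi_{\ell,-1/4}$ and $\phi_{\ell,-3/4}$. In that case
$$\varepsilon w_0/4\le\langle v_\ell,w_\ell\rangle\le3\varepsilon w_0/4.\tag{11}$$
The fixed tie-breaking rule makes one inequality strict, so $w_0>0$.

An unsolved block has a state of $\rho$-probability $\eta\varepsilon^\alpha/(4M)$ at which $\hat\pi_1$ either errs or disagrees with $\pi_{\hat\theta_1}$. The expected fraction of unsolved blocks is therefore at most $\eta$, provided that
$$\sup\mathrm{Reg}/\varepsilon+\sup\mathrm{Dis}\le\kappa\eta^2\varepsilon^\alpha/16.\tag{12}$$

*Step 2: The direction of an unseen block is hard to find.* Let $U_\ell$ be the event that no rare state of block $\ell$ appears in the log. Then $\mathbb P(U_\ell^c)\le\eta mp/M\le\eta$. On $U_\ell$, every coordinate of the block is isolated. For any unit vector $w$ computed by the learner, posterior independence gives
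$$\mathbb E[\langle v_\ell,w\rangle^2\mid\text{data}]\le\frac1k\Big(1+\sum_{j\in I_\ell}\bar\omega_j^2\Big)\quad\text{on }U_\ell.$$
By Lemma 4 and $n\lambda\varepsilon^2\ge1$, it follows that $\mathbb E[\langle v_\ell,w\rangle^21_{U_\ell}]\le2n\lambda\varepsilon^2/k$. Apply this to the direction of $w_\ell$. By Markov's inequality, with probability at least $1-2\eta$,
$$\langle v_\ell,w_\ell\rangle^2\le\frac{2n\lambda\varepsilon^2}{\eta k}\|w_\ell\|^2.\tag{13}$$

*Step 3: The weights must be large.* The expected fraction of blocks that are unsolved or violate (13) is at most $3\eta$. With probability at least $1-6\eta$, at least half of the blocks are therefore solved and satisfy (13). By (11), each of them has $\|w_\ell\|^2\ge\eta kw_0^2/(32n\lambda)$. On this event,
$$w_0>0,\qquad\Big(\sum_{\ell=1}^M\|w_\ell\|^2\Big)^{1/2}\ge\frac{\sqrt\eta}{12}Hw_0.\tag{14}$$
In contrast, the true weights on these blocks have norm at most $\kappa\lambda^r/2$.

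Now take $\eta=1/12$, so that (12) holds when $c$ is small enough. If $H<84\lambda^r$, then $\lambda$ is within a constant factor of $\lambda_*$, and (10) suffices. Otherwise, with probability at least $1/2$, one of the following holds.

- $w_0<\kappa/2$. Both errors are then at least a positive constant.
- $w_0\ge\kappa/2$. By (14), the Euclidean error on the blocks is at least $\kappa H/84-\kappa\lambda^r/2\ge\kappa H/168$. The $\Sigma_1$ error is at least $\sqrt{\lambda/8}$ times this.

Since $\sqrt\lambda H=(n\lambda^s)^{-1/2}\le1$, both lower bounds follow. ∎

### B.5. Proof of Corollary 1

The first case in the proof of Lemma 1 occurs exactly when $\chi\ge0$. If $\chi<0$, then $\bar\lambda(\varepsilon_n)=\lambda_*$. If $\chi\ge0$, then $\varepsilon_n=n^{-r/(2r+1)}$ and
$$\bar\lambda(\varepsilon_n)^{2r}=\min\big\{n^{-2r/(2r+s+1)},\ n^{-2r/(2r+1)}+n^{-\chi}\big\}.$$

Under the condition in (i), we therefore have $\bar\lambda(\varepsilon_n)=\lambda_*$, and Theorem 1 gives both optimal rates. Otherwise $\bar\lambda(\varepsilon_n)$ is polynomially smaller than $\lambda_*$. Apply Theorem 2(b) with $\varepsilon=\varepsilon_n\log^Cn$ and $C$ large. Every regret-optimal transparent learner then has worst-case weight error polynomially larger than $\lambda_*^r$. This proves (i).

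For (ii), take $\eta=1/\log n$ and $\varepsilon=\varepsilon_n\log^Cn$, with $C$ large enough for (12). The hypotheses make $H$ grow as a positive power of $n$. For some choice of signs, (14) holds with probability at least $1-6\eta$. On that event,
$$\frac{|\langle\hat\theta_1,\theta_1^*\rangle|}{\|\hat\theta_1\|\,\|\theta_1^*\|}\le\frac{w_0}{\|\hat\theta_1\|}+\frac{\lambda^r}2\le\frac{12}{\sqrt\eta H}+\frac{\lambda^r}2\longrightarrow0.\qquad∎$$
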